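# SECOND-ORDER OPTIMAL QUANTILE ESTIMATORS UNDER SHAPE CONSTRAINTS: HEAVY TAILS AND UNKNOWN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sheather and Marron (1990) expanded the mean square error of the kernel estimator of the $p$th quantile, for a fixed distribution whose quantile function $Q$ has a continuous second derivative. When $Q''(p)\ne0$, the best bandwidth gives a relative gain of order $n^{-1/3}$ over the sample quantile. We strengthen this result in three ways, keeping $p$ fixed.

First, we obtain an expansion with a smaller remainder that allows signed weights. It is uniform over distributions for which $Q'$ is positive at $p$ and Lipschitz nearby, subject to a polynomial tail bound. It contains an additional term, which can turn the gain into a loss.

Second, we find the largest gain that any estimator can guarantee over the bi-$s^*$-concave distributions, for each $s^*\le0$. These classes admit heavy tails and several modes. The gain is asymptotic to $\kappa/\{np(1-p)\}^{1/2}$, where $\kappa$ is the value of a constrained Gaussian deconvolution problem, and $L$-estimators attain it.

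Third, for distributions with $Q''$ monotone near $p$, we construct one data-based estimator that attains the optimal order of gain for every modulus of continuity of $Q''$ at $p$, with no logarithmic loss. This order always exceeds $n^{-1/3}$, and it is $n^{-1/5}$ for a linear modulus. If the monotone function $Q''$ jumps, the estimator loses nothing, to second order, against the $L$-estimator on which it is built.

**KEY WORDS:** Adaptation; Deficiency; $L$-estimators; Quantiles; Second-order minimax risk.

## 1. QUANTILE ESTIMATORS AND THEIR GAINS

Consider a random sample $X_1,\dots,X_n$ from a continuous distribution function $F$ with quantile function $Q$. Fix $p\in(0,1)$, and put $q=1-p$ and $\sigma=(pq/n)^{1/2}$. The target is $\xi_p=Q(p)$. With $Q_n(t)=X_{([nt]+1)}$, the sample quantile is $SQ_p=Q_n(p)$. A signed measure $\mu$ of total mass one defines the $L$-estimator
$$L_\mu=\int Q_n(p+u)\,\mu(du).$$
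Taking $\mu(du)=h^{-1}K(u/h)\,du$ gives the kernel estimator $KQ_p$ of Parzen (1979). Taking the law of $U-p$, where $U$ is beta with parameters $(n+1)p$ and $(n+1)q$, gives the estimator of Harrell and Davis (1982). We judge an estimator $\hat\xi$ by
$$R(\hat\xi,F)=MSE_F(\hat\xi)/MSE_F(SQ_p),$$
and call $1-R$ its gain.

Let $K$ be a symmetric, compactly supported density with distribution function $K^{(-1)}$, and put $\psi(K)=2\int uK(u)K^{(-1)}(u)\,du$. For $Q''$ continuous near $p$, Theorem 1 of Sheather and Marron (1990) gives
$$MSE(KQ_p)=\frac{Q'(p)^2}{n}\{pq-\psi(K)h\}+\frac{h^4}{4}Q''(p)^2\Big(\int u^2K\Big)^2+o(h/n+h^4).\tag{1.1}$$
This formula concerns one distribution and a nonrandom bandwidth. It does not say what gain can be guaranteed, what a data-based rule achieves, or whether other estimators do better.

The variance term in (1.1) is due to Falk (1984), and Reiss (1980) had studied the deficiency of the sample quantile earlier. It is well known that kernels of higher order improve the order of the gain when further smoothness is known to hold. Later work includes Berry–Esseen bounds (Xiang 1995), local polynomial estimators (Cheng and Peng 2002), subsample averages (Knight and Bassett, unpublished), and bandwidth selectors (Cheng and Sun 2006; Al-Kenani and Yu 2012).

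Two other lines of work are close to ours. For the double exponential location model, effects of relative order $n^{-1/2}$ go back to Fisher (1934); see Sugiura and Naing (1989) and Akahira and Takeuchi (1995) for improved estimators and second-order theory. Golubev and Levit (1996) developed second-order minimax theory for distribution functions under integrated loss.

Our proofs borrow several ideas. The exact lower bound conditions on residuals, following Fisher (1934) and Pitman (1939), within a hardest one-dimensional subfamily in the spirit of Donoho and Liu (1991). The data-based estimator uses convexity to make the bias observable, as do Cai, Low and Xia (2013) in regression. We compute its risk by integration by parts, as in Stein (1981).

Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. We put $H=1_{[0,\infty)}$, $s=H-\frac12$ and $\chi(x)=(1-|x|)_+$. The $L^k$ norm of a function or random variable is $\|\cdot\|_k$, and $\langle f,g\rangle=\int fg$.

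## 2. ASYMPTOTIC PROPERTIES OF $L_\mu$ AND THE BEST GUARANTEED GAIN

All proofs are in the Appendix. Fix $0<\eta<\min(p,q)/2$ and $A\ge1$. Let $\mathcal A$ be the class of distributions such that $Q$ is differentiable on $[p-2\eta,p+2\eta]$, $Q'(p)>0$, the function
$$\rho(x)=Q'(p+x)/Q'(p)-1,\qquad |x|\le2\eta,$$
has Lipschitz constant at most $A$, and
$$|Q(t)-Q(p)|\le AQ'(p)\{t(1-t)\}^{-A},\qquad 0<t<1.$$
The last condition holds for some $A$ whenever $F$ has a moment of some positive order. Extend $\rho$ continuously to the line, making it constant on each side of $[-2\eta,2\eta]$.

Call $\mu$ *regular* if it is supported in $[-\eta,\eta]$, has mass one and total variation at most $A$, and satisfies $|\int u\,d\mu|\le A/n$. Put
$$h_\mu^2=n^{-1}+\int u^2\,d|\mu|,\qquad b_\mu=\int\{Q(p+u)-Q(p)\}\,\mu(du).$$

*Theorem 1.* Uniformly over $F\in\mathcal A$ and regular $\mu$, as $n\to\infty$,
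$$MSE(L_\mu)=b_\mu^2+\frac{Q'(p)^2}{n}\Big\{pq-\frac12\iint|u-v|\,\mu(du)\mu(dv)+2pq\int E\rho(u+\sigma Z)\,\mu(du)+O(h_\mu^2)\Big\}.\tag{2.1}$$

The choice $\mu=\delta_0$ covers the sample quantile. For kernel estimators we obtain the following.

*Corollary 1.* Let $F\in\mathcal A$, and suppose that $Q'$ has one-sided derivatives $Q''_\pm$ at $p$. Put $\lambda=pq(Q''_+-Q''_-)/Q'(p)$. For $K$ as in (1.1) and $h\to0$,
$$\begin{aligned}MSE(KQ_p)={}&\frac{Q'(p)^2}{n}\Big\{pq-\psi(K)h+\lambda\int E|hu+\sigma Z|\,K(u)\,du\Big\}\\&+\frac{h^4}{16}(Q''_++Q''_-)^2\Big(\int u^2K\Big)^2+o(h/n+n^{-3/2}+h^4).\end{aligned}$$
If $\lambda\ge1$ and $n^{1/2}h\to\infty$, then $R(KQ_p,F)>1$ for all large $n$.

When $\lambda=0$ and $h$ is at least of order $n^{-1/2}$, this is (1.1). At the median of the double exponential, $\lambda=1$, so every bandwidth of order $n^{-1/3}$ is eventually worse than no smoothing.

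We therefore ask what can be guaranteed. For $\gamma\ge1$, let $\mathcal F_\gamma$ consist of the distributions for which $Q'$ is positive and locally Lipschitz on $(0,1)$ and
$$-\frac{\gamma}{t}\le\frac{Q''(t)}{Q'(t)}\le\frac{\gamma}{1-t}\quad\text{almost everywhere.}\tag{2.2}$$
This is the bi-$s^*$-concave class with $s^*=1-\gamma$ (Laha, Miao and Wellner 2021, Theorem 3). Every log-concave density belongs to $\mathcal F_1$, and Student's $t$ with $k$ degrees of freedom belongs to $\mathcal F_{1+1/k}$. Integrating (2.2) shows that $\mathcal F_\gamma\subset\mathcal A$ for a suitable $A$. Define
$$\kappa(\gamma)=\inf\big\{\|r*\phi-s\|_2^2:\ r\text{ odd},\ |r|\le\gamma/2\big\}.\tag{2.3}$$

*Theorem 2.* For every fixed $\gamma\ge1$,
$$\inf_{\hat\xi}\ \sup_{F\in\mathcal F_\gamma}R(\hat\xi,F)=1-\frac{\kappa(\gamma)+o(1)}{(npq)^{1/2}},$$
where the infimum is over all estimators. A sequence of $L$-estimators, with weights depending only on $n$, $p$ and $\gamma$, attains the right side. The constant $\kappa(\gamma)$ is positive, and
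$$\kappa(1)=\frac{\sqrt2-1}{\sqrt\pi},\qquad \kappa(\gamma)\sim\frac{1}{\pi(2\log\gamma)^{1/2}}\quad\text{as }\gamma\to\infty.$$

The constant does not depend on $p$, although (2.2) is asymmetric about $p$ unless $p=\frac12$. The link between Theorems 1 and 2 is the next lemma. Call a sequence of weights *local* if it is regular for some fixed $A$ and $h_\mu^2=O(n^{-1})$. Put
$$D_\mu(v)=\mu((-\infty,\sigma v])-H(v),\qquad r_F(v)=pq\,\rho'(\sigma v),$$
$$J(D,r)=\|D\|_2^2-2\langle D,r*\phi-s\rangle,\qquad \Lambda_\gamma(D)=\|D\|_2^2+2\langle D,s\rangle+\gamma\|D*\phi\|_1.$$

*Lemma 1.* For local weights, uniformly over $F\in\mathcal A$,
$$R(L_\mu,F)=1+(npq)^{-1/2}J(D_\mu,r_F)+O(n^{-1}).$$
Uniformly over $F\in\mathcal F_\gamma$, we also have $J(D_\mu,r_F)\le\Lambda_\gamma(D_\mu)+O(n^{-1/2})$.

For nonnegative local weights the optimum is explicit. Let $Y_\gamma$ be a standard normal variable conditioned on its central interval of probability $1/\gamma$. For symmetric integrable $Y$, put
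$$k_\gamma(Y)=\tfrac12E|Y-Y'|-\gamma\{E|Y+Z|-E|Z|\},$$
where $Y'$ is a copy of $Y$, and $Y,Y',Z$ are independent.

*Corollary 2.* Let the weights $\mu$ be local and nonnegative, and let $g_n=(npq)^{1/2}\{1-\sup_{\mathcal F_\gamma}R(L_\mu,F)\}$.

(i) If $\mu(\sigma\,\cdot)$ converges weakly to the law of a symmetric $Y$, then $g_n\to k_\gamma(Y)$.

(ii) Always $\limsup g_n\le k_\gamma(Y_\gamma)$. Moreover, $g_n\to k_\gamma(Y_\gamma)$ if and only if $\mu(\sigma\,\cdot)$ converges weakly to the law of $Y_\gamma$.

(iii) We have $k_1(Y_1)=\kappa(1)$, but $k_\gamma(Y_\gamma)<\kappa(\gamma)$ for every $\gamma>1$.

The Harrell–Davis weights, cut off at $|u|=\eta$ and renormalized, are local and have a standard normal limit. Their constant is $\{1-(2-\sqrt2)\gamma\}/\sqrt\pi$. This is optimal only at $\gamma=1$, and it is negative for $\gamma>1+2^{-1/2}$. For $\gamma>1$, part (ii) supports trimming those weights, as Akinshin (2021) proposed for robustness, and identifies $1/\gamma$ as the mass to retain. Part (iii) shows that local weights must take negative values to approach the optimum.

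## 3. DATA-BASED CHOICE OF THE WEIGHTS

We now seek a much larger gain at smooth distributions without giving up the protection of local weights. Let $\mathcal M$ consist of those $F\in\mathcal A$ for which $Q''$ is monotone on $[p-2\eta,p+2\eta]$, meaning that $Q'$ is convex or concave there. Jumps of $Q''$ are allowed. A log-concave density has concave $1/Q'$ and hence convex $Q'$. The lognormal, Pareto and Student distributions also have convex $Q'$.

Let $\omega_F(h)$ be the essential oscillation of $Q''/Q'(p)$ on $(p-h,p+h)$. A *modulus* is a continuous increasing function $w$ on $[0,\infty)$ with $w(0)=0$ and $w(h)/h$ nonincreasing. Put
$$\mathcal M(w)=\{F\in\mathcal M:\ \omega_F(h)\le w(h)\text{ for }0<h\le2\eta\},$$
and define $h_n(w)$ as the solution of $nh^3w(h)^2=1$. Then $n^{1/3}h_n(w)\to\infty$ and $h_n(w)=O(n^{-1/5})$.

For a function $P$, let $\delta_h^2P(t)=P(t+h)-2P(t)+P(t-h)$, and put
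$$\Gamma_hP=\delta_h^2P(p+3h)-\delta_h^2P(p-3h),$$
$$S_hP=4\{P(p+h)+P(p-h)\}-P(p+2h)-P(p-2h)-6P(p).$$
Adding a small multiple of $S_hQ_n$ to an estimator smooths it at bandwidth $h$. The statistic $\Gamma_hQ_n$ measures the bias that this may cause. Set
$$d=\frac1{\log n},\qquad \hat m=\frac{Q_n(p+d)-Q_n(p-d)}{2d},\qquad \mathcal G=\{2^jn^{-1/3}:j=0,1,\dots\}\cap(0,n^{-1/5}].$$
Given local weights $\mu$ and a constant $\epsilon>0$, define for large $n$
$$AQ_p=L_\mu+\epsilon\,\chi\Big(\frac{\Gamma_dQ_n}{\epsilon\hat md^2}\Big)\sum_{h\in\mathcal G}\chi\Big(\frac{\Gamma_hQ_n}{12\hat m(h/n)^{1/2}}\Big)S_hQ_n.\tag{3.1}$$

*Theorem 3.* There is an absolute constant $\epsilon>0$ for which the following statements hold, whatever the local weights $\mu$.

(i) Uniformly over $F\in\mathcal M$, $R(AQ_p,F)\le R(L_\mu,F)+o(n^{-1/2})$.

(ii) For every modulus $w$ there are constants $c,C>0$ such that, for all large $n$,
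$$1-Ch_n(w)\le\inf_{\hat\xi}\sup_{F\in\mathcal M(w)}R(\hat\xi,F)\le\sup_{F\in\mathcal M(w)}R(AQ_p,F)\le1-ch_n(w).$$

These statements concern the actual mean square error, including the cost of selecting the weights from the data. By (i), any guarantee that $L_\mu$ has over $\mathcal F_\gamma$ passes to $AQ_p$ over $\mathcal F_\gamma\cap\mathcal M$, with the same constant.

If $F\in\mathcal M$ and $Q''$ is continuous at $p$, then some modulus bounds $\omega_F$. The gain of $AQ_p$, multiplied by $n^{1/3}$, therefore tends to infinity. When $Q''(p)\ne0$, it exceeds the gain from the optimal bandwidth in (1.1) by an unbounded factor. Monotone functions are differentiable almost everywhere, so for each log-concave distribution the gain is at least of order $n^{-1/5}$ at almost every $p$.

Theorem 3 determines the order of the best gain, but not its constant. We have not tuned (3.1), and we make no claim about it in small samples.

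## APPENDIX

*Preliminaries.* The estimators $L_\mu$ and $AQ_p$ are location and scale equivariant. Except in the two lower bounds, we therefore take $Q(p)=0$ and $Q'(p)=1$. The notation $\tilde O$ allows an extra fixed power of $\log n$.

Write $X_{(i)}=Q(U_{(i)})$ with uniform order statistics $U_{(i)}$. For $|u|\le\eta$, put $e_u=U_{([n(p+u)]+1)}-p-u$. Uniform order statistics and their differences are beta variables, so
$$Ee_u=O(n^{-1}),\qquad\|e_u\|_k=O(n^{-1/2}),\qquad\|e_u-e_v\|_k\le c_k\{(|u-v|/n)^{1/2}+n^{-1}\},\tag{A.1}$$
where $c_k$ depends only on $k$. For $U=U_{(i)}$ and Lipschitz $g$, integration by parts gives
$$E\{(U-EU)g(U)\}=(n+1)^{-1}E\{U(1-U)g'(U)\}.\tag{A.2}$$

Outside an event of exponentially small probability, $|u+e_u|\le2\eta$ for all $|u|\le\eta$. The tail condition bounds the fourth moments of $Q_n(p\pm\eta)$ for large $n$. Both $L_\mu$ and $AQ_p$ are bounded by $C\log n\,\{|Q_n(p-\eta)|+|Q_n(p+\eta)|\}$. At an exponentially small cost in mean square error, we may thus replace $Q(p+x)$ everywhere by $x+\int_0^x\rho$. Then
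$$Q_n(p+u)=Q(p+u)+e_u+N_u,\qquad N_u=\int_u^{u+e_u}\rho=\rho(u)e_u+O(e_u^2).\tag{A.3}$$
In particular, $EN_u=O(n^{-1})$ and $\|N_u\|_k=O(|u|n^{-1/2}+n^{-1})$.

Let $\alpha(x)$ be the uniform empirical distribution function at $p+x$, minus $p+x$. Apply Bernstein's inequality on the grid of mesh $1/n$ and interpolate by monotonicity. This gives an event $\Omega$, with $P(\Omega^c)=O(n^{-k})$ for every $k$, on which
$$|\alpha(x)-\alpha(y)|\le C\{(|x-y|/n)^{1/2}\log n+n^{-1}\log^2n\},\qquad x,y\in[-p,q].\tag{A.4}$$
Since
$$e_u=-\alpha(u+e_u)+O(n^{-1}),\tag{A.5}$$
we have $\sup_u|e_u|=O(n^{-1/2}\log n)$ on $\Omega$.

**Proof of Theorem 1.** By (A.3), $L_\mu=b_\mu+M+N$, where $M=\int e_u\,d\mu$ and $N=\int N_u\,d\mu$. We have $b_\mu=O(h_\mu^2)$, $E(M+N)=O(n^{-1})$ and $EN^2=O(h_\mu^2/n)$. Hence
$$EL_\mu^2=b_\mu^2+EM^2+2E(MN)+O(h_\mu^2/n).$$
The covariance formula for uniform order statistics gives
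$$nE(e_ue_v)=pq+\tfrac12(q-p)(u+v)-\tfrac12|u-v|-uv+O(n^{-1}).$$
Integrating yields the first two terms in the braces of (2.1).

The regression of $U_{(j)}$ on $U_{(i)}$ is linear. Its slope is $j/i$ for $j\le i$ and $(n+1-j)/(n+1-i)$ otherwise. Therefore
$$\|E(e_v\mid e_u)-e_u\|_2=O(|u-v|n^{-1/2}+n^{-1}),$$
and so $E(MN)=\int E(e_uN_u)\,d\mu+O(h_\mu^2/n)$. By (A.2) and $|\rho(x)|\le A|x|$,
$$E(e_uN_u)=\sigma^2E\rho(u+e_u)+O\{(u^2+n^{-1})/n\}.$$

It remains to replace $e_u$ by $\sigma Z$. For 1-Lipschitz $f$, the equation $\sigma^2g'(x)-xg(x)=f(x)-Ef(\sigma Z)$ has a solution with $|g'|\le1/\sigma$ (Chen, Goldstein and Shao 2011, Lemma 2.4). Applying (A.2) to $U=p+u+e_u$ gives
$$|Ef(U-EU)-Ef(\sigma Z)|\le\sigma^{-1}E\Big|\sigma^2-\frac{U(1-U)}{n+1}\Big|=O(|u|n^{-1/2}+n^{-1}).$$
Thus $E\rho(u+e_u)=E\rho(u+\sigma Z)+O(u^2+n^{-1})$, which completes the proof. ∎

**Proof of Corollary 1.** If $G$ is the distribution function of a signed measure $\mu$ of mass one and bounded support, then
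$$\tfrac12\iint|u-v|\,d\mu\,d\mu=\int G(1-G).\tag{A.6}$$
For kernel weights this equals $\psi(K)h$. Also $b_\mu=\frac14h^2(Q''_++Q''_-)\int u^2K+o(h^2)$, and $\rho(x)$ is a linear function plus $\lambda|x|/(2pq)+o(|x|)$. Substituting in (2.1) gives the expansion.

For the last assertion, note that $\int|u|K-\psi(K)=\|K^{(-1)}-H\|_2^2>0$, while $MSE(SQ_p)=\sigma^2+O(n^{-3/2})$. ∎

**Proof of Lemma 1.** Write $D=D_\mu$. Locality gives $b_\mu=O(n^{-1})$ and
$$|D(v)|\le C/(1+v^2),\qquad\int|vD(v)|\,dv\le C,\qquad\int D=O(n^{-1/2}).\tag{A.7}$$
By (A.6), the second term in the braces of (2.1) is $\sigma\{\|D\|_2^2+2\langle D,s\rangle\}$. By integration by parts, the third term exceeds its value at $\mu=\delta_0$ by $-2\sigma\langle D,r_F*\phi\rangle$. Dividing by $nMSE(SQ_p)=pq+O(\sigma)$ proves the first assertion.

Under (2.2), $|r_F(v)-\gamma(p-q)/2|\le\gamma/2+C\sigma|v|$. By (A.7), subtracting the constant $\gamma(p-q)/2$ from $r_F$ changes $J$ by $O(n^{-1/2})$. The second assertion follows because $\langle D,r*\phi\rangle=\langle D*\phi,r\rangle$. ∎

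**Proof of Theorem 2.**

*Step 1: the upper bound.* The functions $r$ in (2.3) form a convex, weak-star compact subset of $L^\infty$. Let $D$ range over odd, smooth, compactly supported functions. Then $J$ is convex in $D$, and affine and weak-star continuous in $r$. Moreover,
$$\max_rJ(D,r)=\Lambda_\gamma(D),\qquad\inf_DJ(D,r)=-\|r*\phi-s\|_2^2,$$
where the last value may be $-\infty$. For a separately continuous convex–concave function on convex sets, one of which is compact, infimum and supremum may be interchanged (Sion 1958). Hence $\inf_D\Lambda_\gamma(D)=-\kappa(\gamma)$. By compactness and semicontinuity, (2.3) has a minimizer $r^*$.

Each such $D$ equals $D_\mu$ for the local weights $\mu=\delta_0+\sigma^{-1}D'(u/\sigma)\,du$. Lemma 1 and a diagonal choice of $D$ give the upper bound.

*Step 2: values of $\kappa$.* For every bounded integrable $D$,
$$-\kappa(\gamma)\le J(D,r^*)\le\Lambda_\gamma(D).\tag{A.8}$$
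Suppose that $D=G-H$, where $G$ is the distribution function of a nondegenerate, symmetric, integrable $Y$. Then $D$ is odd almost everywhere, and for $v>0$,
$$D*\phi(v)=\int_0^\infty D(x)\{\phi(v-x)-\phi(v+x)\}\,dx<0.$$
Thus $\gamma s$ is the only maximizer of $J(D,\cdot)$, up to null sets. Integration by parts gives
$$\Lambda_\gamma(D)=J(D,\gamma s)=-k_\gamma(Y).\tag{A.9}$$
For $\gamma=1$ and $D=\Phi-H=s*\phi-s$, this value is $-\|s*\phi-s\|_2^2$. By (A.8), $r=s$ is optimal, and $\kappa(1)=k_1(Y_1)=(\sqrt2-1)/\sqrt\pi$.

For large $\gamma$, take $r(v)=\pi^{-1}\int_0^We^{t^2/2}t^{-1}\sin(tv)\,dt$ with $e^{W^2/2}=\gamma/2$. The second mean value theorem gives $|r|\le\gamma/2$. Plancherel's identity gives $\|r*\phi-s\|_2^2=1/(\pi W)$.

Conversely, let $D$ be real and odd, with a smooth Fourier transform compactly supported in $\{|t|>1\}$. Put $W=(2\log\gamma)^{1/2}$ and $D_W=D(W\cdot)$. The inequality $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$ gives $\gamma\|D_W*\phi\|_1=o(1/W)$. Hence
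$$W\Lambda_\gamma(D_W)\to\|D\|_2^2+2\langle D,s\rangle.$$
The infimum of this limit over $D$ is $-(2\pi)^{-1}\int_{|t|>1}t^{-2}dt=-1/\pi$. With (A.8), this proves the asymptotic formula. Since $\kappa$ is nonincreasing, it is positive everywhere.

*Step 3: a simple near-minimizer.* The remaining steps prove the lower bound. If $\gamma=1$, take $r=s$. If $\gamma>1$, put $k=r^*-s$ and $\chi_M=\chi(\cdot/M)$. Then $k*\phi\in L^2$, and
$$\|(k\chi_M)*\phi-\chi_M(k*\phi)\|_2\le\|k\|_\infty\|\chi_M'\|_2\to0\quad\text{as }M\to\infty.$$
Take $s+(1-\epsilon')k\chi_M$ with $M$ large and $\epsilon'>0$ small, and average it over the cells of a fine symmetric grid. The result is an odd step function $r$ that equals $s$ outside a bounded interval and has $\sup|r|<\gamma/2$. Its value $\|r*\phi-s\|_2^2$ can be made arbitrarily close to $\kappa(\gamma)$.

In both cases, fix $r$ and write $r+\frac12=\sum_jc_jH(\cdot-y_j)$ almost everywhere. The sum is finite, $\sum c_j=1$ and $\sum c_jy_j=0$.

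*Step 4: the subfamily.* Define
$$I(t)=\frac1{pq}\int_0^t\Big\{\frac{q-p}2-r\Big(\frac{x-p}\sigma\Big)\Big\}dx,\qquad Q_*(t)=\int_p^t\frac{dx}{I(x)}.$$
Outside a window $|t-p|\le C\sigma$, we have $I(t)=\min\{t/p,(1-t)/q\}$. Everywhere, $I(t)=1+O(\sigma+|t-p|)$. For large $n$, the corresponding distribution $F_*$ belongs to a fixed class $\mathcal A$. It has a positive density $f_*=I\circ F_*$ on the line, and almost everywhere
$$-(\log f_*)'(y)=\frac1{pq}\Big[\sum_jc_j1\{F_*(y)\ge p+\sigma y_j\}-q\Big].\tag{A.10}$$

Put $c_*=(\gamma-1)(p-q)/(2pq)$. For a small fixed $\delta>0$, define $g$ by $g(0)=0$, $g'(0)=1$ and $g''/g'=c_*1_{[-2\delta,2\delta]}$. For $|\theta|\le\delta$, let $F_\theta$ be the law of $g(Y+\theta)$, where $Y\sim F_*$. Its $p$th quantile is $g(\theta)$, and
$$\frac{Q_\theta''(t)}{Q_\theta'(t)}=\frac{r((t-p)/\sigma)+(p-q)/2+pq\,c_*1\{|Q_*(t)+\theta|\le2\delta\}}{pq\,I(t)}.$$

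We check (2.2). If $\gamma=1$, this ratio is $-1/t$ or $1/(1-t)$. The same holds for $\gamma>1$ wherever the indicator vanishes, because such $t$ lie outside the window for large $n$. At the other points, $t=p+O(\delta)$ and $I(t)=1+O(\delta)$, while the numerator $r+\gamma(p-q)/2$ stays in a compact subset of $(-\gamma q,\gamma p)$. Thus $F_\theta\in\mathcal F_\gamma$ for small $\delta$ and large $n$.

The functions $\rho$ of $F_\theta$ and $F_*$ differ by a linear function plus $O(x^2)$. Theorem 1 therefore gives, uniformly in $\theta$,
$$MSE_{F_\theta}(SQ_p)=g'(\theta)^2\{MSE_{F_*}(SQ_p)+O(n^{-2})\}.\tag{A.11}$$
Given an estimator $\hat\xi$, let $\hat\theta$ be the point of $[-\delta,\delta]$ nearest to $g^{-1}(\hat\xi)$. Then
$$\{\hat\xi-g(\theta)\}^2\ge g'(\theta)^2\ell(\hat\theta-\theta),\qquad\ell(x)=\Big(\int_0^xe^{c_*y}dy\Big)^2.\tag{A.12}$$

Put $a_n=n^{-1/2}\log^2n$. Let $\nu$ be the law of $\sigma Z$ conditioned on $[-a_n,a_n]$, and let $\mu=\sum_jc_j\nu(\cdot-\sigma y_j)$. Let $T$ be $L_\mu$ computed from a sample $Y_1,\dots,Y_n$ from $F_*$. These weights are local and have mean zero. Also $D_\mu\to r*\phi-s$ and $r_{F_*}\to r+(p-q)/2$, boundedly and almost everywhere. By Lemma 1 and (A.7),
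$$ET^2/MSE_{F_*}(SQ_p)=1-(npq)^{-1/2}\{\|r*\phi-s\|_2^2+o(1)\}.$$
In view of (A.11) and (A.12), it suffices to prove, uniformly over estimators based on the $Y_i+\theta$, that
$$\sup_{|\theta|\le\delta}E\ell(\hat\theta-\theta)\ge ET^2-\tilde O(n^{-7/4}).\tag{A.13}$$

*Step 5: the law of $T$ given the residuals.* Since $T$ is location equivariant, its conditional density given $\mathbf V=(Y_i-T)_{i\le n}$ is proportional to $\prod_if_*(V_i+t)$. Put
$$\Delta(t)=-\sigma^2\frac{d}{dt}\sum_i\log f_*(V_i+t)-t.$$
This function depends on the sample only through $\mathbf V$.

Work on $\Omega$ and put $z=-\alpha(0)$. For $u=\tilde O(n^{-1/2})$, two applications of (A.4) in (A.5) give first $e_u=z+\tilde O(n^{-3/4})$ and then $e_u=-\alpha(u+z)+\tilde O(n^{-7/8})$. For $x=\tilde O(n^{-1/2})$, both $Q_*(p+x)$ and $F_*(x)-p$ equal $x+\tilde O(n^{-1})$. Consequently
$$T=-\int\alpha(u+z)\,\mu(du)+\tilde O(n^{-7/8})=z+\tilde O(n^{-3/4}),$$
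and in particular $|T|\le a_n$. Summing (A.10) over the sample and using (A.4), we get for almost all $|t|\le a_n$
$$\Delta(t)=-T-\sum_jc_j\alpha(\sigma y_j-t+z)+\tilde O(n^{-7/8}).$$
These two displays, (A.4) and the symmetry of $\nu$ imply
$$\operatorname*{ess\,sup}_{|t|\le a_n}|\Delta(t)|=\tilde O(n^{-3/4}),\qquad\int\Delta\,d\nu=\tilde O(n^{-7/8}).\tag{A.14}$$

Fix the constants in (A.14), and call $\mathbf V$ good if it satisfies these bounds. The event $\Omega'=\{\mathbf V\text{ is good},\ |T|\le a_n\}$ contains $\Omega$. For good $\mathbf V$, let $\Pi$ be the law of $T$ given $\mathbf V$ and $|T|\le a_n$, and let $m_k$ be its $k$th moment. Its density is proportional to $\exp\{-t^2/(2\sigma^2)-\sigma^{-2}\int_0^t\Delta\}$. Thus
$$d\Pi/d\nu=1+\tilde O(n^{-1/4}),\qquad m_3=\tilde O(n^{-7/4}).$$
Integrating the derivative of this density gives $\int\{t+\Delta(t)\}\,d\Pi=O(n^{-k})$ for every $k$, since the boundary values are that small. Hence
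$$m_1=-\int\Delta\,d\nu+\tilde O(n^{-1})=\tilde O(n^{-7/8}).$$

*Step 6: averaging over $\theta$.* The observations $Y_i+\theta$ are equivalent to $(\mathbf V,x)$, where $x=T+\theta$. Write $\hat\theta=x-a(\mathbf V,x)$, and let $\varpi$ be the $N(0,\log^{-4}n)$ density. The left side of (A.13) is at least
$$\int_{|x|\le1/\log n}E\big[1_{\Omega'}\,\varpi(x-T)\,\ell\{T-a(\mathbf V,x)\}\big]\,dx.$$
Projecting $a$ onto $[-a_n,a_n]$ cannot increase this expression. For $|t|,|a|\le a_n$, and with $\beta=x\log^4n=\tilde O(1)$,
$$\frac{\varpi(x-t)}{\varpi(x)}\,\ell(t-a)=(t-a)^2\{1+\beta t+c_*(t-a)\}+\tilde O(n^{-2}).$$
The $\Pi$-integral of the right side is
$$m_2+a^2-2am_1+(\beta+c_*)m_3+|a|\tilde O(n^{-1})+\tilde O(n^{-2})\ \ge\ m_2-\tilde O(n^{-7/4}).$$
Now $E(1_{\Omega'}m_2)=E(1_{\Omega'}T^2)$. Both $E(1_{\Omega^c}T^2)$ and the $\varpi$-mass of $\{|x|>1/\log n\}$ are $O(n^{-k})$ for every $k$. This proves (A.13). ∎

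**Proof of Corollary 2.** Consider the distribution with $Q'(t)=(p/t)^\gamma$ for $t\le p$ and $Q'(t)=\{q/(1-t)\}^\gamma$ for $t\ge p$. It lies in $\mathcal F_\gamma$ and has $r_F(v)=\gamma s(v)+\gamma(p-q)/2+O(\sigma|v|)$. By Lemma 1 and (A.7),
$$J(D_\mu,\gamma s)+o(1)\le-g_n\le\Lambda_\gamma(D_\mu)+o(1).$$
By (A.7), weak convergence of the rescaled weights is equivalent to convergence of $D_\mu$ in $L^2$, and it implies convergence in $L^1$. So (i) follows from (A.9), which holds trivially when $Y=0$.

Put $B=\frac12+\gamma(\Phi-\frac12)$ and $G=H+D_\mu$. The integrand of $J(D_\mu,\gamma s)$ is $(G-B)^2-(H-B)^2$. The pointwise projection of $B$ onto $[0,1]$ is the distribution function of $Y_\gamma$; write it as $H+D_\gamma$. Since $0\le G\le1$,
$$J(D_\mu,\gamma s)\ge J(D_\gamma,\gamma s)+\|D_\mu-D_\gamma\|_2^2.$$
With (i), this gives (ii).

The case $\gamma=1$ of (iii) was proved in Step 2. In general, (A.8) and (A.9) give $k_\gamma(Y_\gamma)\le\kappa(\gamma)$. Equality would make $r^*$ a maximizer of $J(D_\gamma,\cdot)$, so that $r^*=\gamma s$. For $\gamma>1$ this is impossible, because $\gamma s*\phi-s\notin L^2$. ∎

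**Proof of Theorem 3.** In Steps 1 to 3, $c$ denotes absolute constants not depending on $\epsilon$. The bounds hold uniformly over $\mathcal M$ once $n$ is large.

*Step 1: bias and noise.* Put $\bar\omega_h=|\Gamma_hQ|/h^2$ and $\tau_h=(nh^3)^{1/2}\bar\omega_h$. We have
$$h^{-2}\Gamma_hQ=\int\chi(v)\{Q''(p+(3+v)h)-Q''(p-(3+v)h)\}\,dv.$$
Since $Q''$ is monotone, $\bar\omega_h$ is nondecreasing in $h$, and
$$\omega_F(2h)\le\bar\omega_h\le\omega_F(4h),\qquad\tau_{2h}\ge2^{3/2}\tau_h.\tag{A.15}$$
The operator $S_h$ annihilates quadratics, so $|S_hQ|\le4h^2\omega_F(2h)$. For $h\in\mathcal G$, (A.1) and (A.3) now give
$$\Gamma_hQ_n=(h/n)^{1/2}(\pm\tau_h+W_h),\qquad|S_hQ_n|\le(h/n)^{1/2}(4\tau_h+|W_h'|),$$
where $\|W_h\|_4+\|W_h'\|_4\le c$. The leading part of $W_h$ consists of four standardized increments of $e_u$, so $E|W_h|\le4+o(1)$.

Let $I_h$ be the indicator of $|\Gamma_hQ_n|\le13(h/n)^{1/2}$. Then $I_h(1+\tau_h)\le14+|W_h|$, and therefore
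$$\|I_h\|_2+(n/h)^{1/2}\|I_hS_hQ_n\|_2\le c/(1+\tau_h).\tag{A.16}$$

*Step 2: removing the pilot estimates.* Put $m=\{Q(p+d)-Q(p-d)\}/(2d)=1+O(d)$, and define
$$\epsilon_0=\epsilon\chi\Big(\frac{\Gamma_dQ}{\epsilon md^2}\Big),\qquad\chi_h=\chi\Big(\frac{\Gamma_hQ_n}{12m(h/n)^{1/2}}\Big),\qquad\Psi=\sum_{h\in\mathcal G}\chi_hS_hQ_n.$$
The number $\epsilon_0$ is not random. On $\Omega$, both $\hat m-m$ and $\Gamma_dQ_n-\Gamma_dQ$ are $\tilde O(n^{-1/2})$. Since $\chi$ is Lipschitz and vanishes outside $[-1,1]$, on this event
$$|AQ_p-L_\mu-\epsilon_0\Psi|\le\tilde O(n^{-1/2})\sum_{h\in\mathcal G}I_h|S_hQ_n|.$$
By (A.16), the sum has $L^2$ norm $O(n^{-3/5})$. Also $\|L_\mu+\epsilon_0\Psi\|_2=O(n^{-1/2})$, and $\Omega^c$ is negligible by the fourth moment bound in the preliminaries. Hence
$$MSE(AQ_p)=E(L_\mu+\epsilon_0\Psi)^2+\tilde O(n^{-8/5}).\tag{A.17}$$
This proves (i) for those $F$ with $\epsilon_0=0$.

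*Step 3: the gain.* Suppose that $\epsilon_0>0$ and $\epsilon\le\frac12$. Then $\bar\omega_d\le2\epsilon$, so $\omega_F(4h)\le2\epsilon$ for every $h\in\mathcal G$, and $\tau_h\le1$ at $h=n^{-1/3}$. Let $h_*$ be the largest $h\in\mathcal G$ with $\tau_h\le1$. Summing geometric series by means of (A.15) and (A.16), we obtain
$$\sum_{h\in\mathcal G}\frac h{1+\tau_h}\le ch_*,\qquad E\Psi^2\le ch_*/n.\tag{A.18}$$
Moreover, $E\chi_{h_*}\ge1-\{5+o(1)\}/12\ge\frac12$.

Put $k=[np]+1$ and $U=U_{(k)}$. The ratios $U_{(i)}/U$ for $i<k$ and $(1-U_{(i)})/(1-U)$ for $i>k$ are jointly independent of $U$. Let $\mathcal D$ denote $U(1-U)\,\partial/\partial U$ with these ratios held fixed. Direct differentiation gives
$$\mathcal DU_{(i)}=U(1-U)+(\tfrac12-U)(U_{(i)}-U)-\tfrac12|U_{(i)}-U|.$$
Thus, for $|u|\le4h$ and $h\in\mathcal G$,
$$\mathcal DQ_n(p+u)=pq+\tfrac12(q-p)u-\tfrac12|u|+pq\,\rho(u)$$
up to a remainder whose $L^2$ norm is $O(n^{-1/2}+h^2)=o(h)$.

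Both $S_h$ and $\Gamma_h$ annihilate affine functions. Applied to $|t-p|$, they give $4h$ and $0$ respectively. On $[-4h,4h]$, the function $\rho$ is within $8\epsilon h$ of an affine function. It follows that
$$\|\mathcal DS_hQ_n+2h\|_2+\|\mathcal D\Gamma_hQ_n\|_2\le c\epsilon h.$$
We have $0\le\chi_h\le I_h$ and, almost everywhere, $|\mathcal D\chi_h|\le(n/h)^{1/2}I_h|\mathcal D\Gamma_hQ_n|$. The product rule, the Cauchy–Schwarz inequality and (A.16) give
$$E\mathcal D(\chi_hS_hQ_n)\le-2hE\chi_h+c\epsilon h/(1+\tau_h).$$
Sum over $h$ and apply (A.2) conditionally on the ratios. This yields
$$E\{(U-EU)\Psi\}\le-(1-c\epsilon)h_*/(n+1).$$

By (A.1), (A.3) and locality, $\|L_\mu-(U-EU)\|_2=O(n^{-3/4})$. This is $o\{(h_*/n)^{1/2}\}$, because $h_*\ge n^{-1/3}$. Using (A.18) and taking $\epsilon$ to be a small absolute constant, we conclude that
$$E(L_\mu+\epsilon_0\Psi)^2-EL_\mu^2\le\frac{\epsilon_0h_*}n\{-2+c\epsilon+o(1)\}\le-\frac{\epsilon_0h_*}n.\tag{A.19}$$
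Together with (A.17), this proves (i).

On $\mathcal M(w)$ we have $\bar\omega_d\le w(4d)\to0$, so $\epsilon_0\to\epsilon$ uniformly. By (A.15), $\tau_h\le1$ whenever $4h\le h_n(w)$. Thus $h_*\ge\frac12\min\{h_n(w)/4,n^{-1/5}\}$, which is of order $h_n(w)$. Since $R(L_\mu,F)=1+O(n^{-1/2})$, the upper bound in (ii) follows from (A.17) and (A.19).

*Step 4: the lower bound.* Put $h=h_n(w)$ and $a=c_1w(h)$, where $c_1>0$ is a small constant. Let $B(0)=B'(0)=0$ and $B''=1_{[-1,1]}$, and put $\zeta(x)=\int_{-\infty}^x\chi$. For $|\theta|\le ah$, consider the densities
$$f_\theta(x)\propto\exp\{-ahB(x/h)+\theta\zeta(x/h)\},\qquad-p\le x\le q_n,$$
where $q_n\to q$ is chosen so that $f_0$ has $p$th quantile zero.

These densities are log-concave, because $|\zeta''|\le B''$. They tend uniformly to one on their support, and satisfy $|(\log f_\theta)'|\le2a$ and $|(\log f_\theta)''|\le2a/h$. Hence $|Q_\theta''|\le Ca$ and, for small $c_1$,
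$$\omega_{F_\theta}(x)\le Ca\min(1,x/h)\le w(x).$$
So the family lies in $\mathcal M(w)$ for large $n$.

Its $p$th quantile satisfies $\xi(\theta)=O(ah)$, and $f_\theta(\xi(\theta))=f_0(0)\{1+O(h)\}$. The variables $\zeta(X/h)$ and $1\{X>\xi(\theta)\}$ agree outside an event of probability $O(h)$. The Fisher information is therefore $i(\theta)=\operatorname{Var}_\theta\zeta(X/h)=pq+O(h)$, and
$$\xi'(\theta)=\frac{\operatorname{Cov}_\theta[1\{X>\xi(\theta)\},\zeta(X/h)]}{f_\theta(\xi(\theta))}=\frac{pq+O(h)}{f_0(0)}.$$

The squared-cosine prior on $[-ah,ah]$ has information $i_0=\pi^2/(ah)^2=O(nh)$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of every estimator below by
$$\frac{\{E\xi'(\theta)\}^2}{nEi(\theta)+i_0}=\frac{pq}{nf_0(0)^2}\{1+O(h)\},$$
where the expectations are under the prior. By Theorem 1, the mean square error of $SQ_p$ has the same form, uniformly in $\theta$. The ratio is thus at least $1-Ch$ for some $\theta$. ∎

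## REFERENCES

Akahira, M. and Takeuchi, K. (1995), *Non-Regular Statistical Estimation*, New York: Springer.

Akinshin, A. (2021), "Trimmed Harrell–Davis Quantile Estimator Based on the Highest Density Interval of the Given Width," arXiv preprint.

Al-Kenani, A. and Yu, K. (2012), "New Bandwidth Selection for Kernel Quantile Estimators," *Journal of Probability and Statistics*, Article 138450.

Cai, T.T., Low, M.G. and Xia, Y. (2013), "Adaptive Confidence Intervals for Regression Functions under Shape Constraints," *The Annals of Statistics*, 41, 722–750.

Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011), *Normal Approximation by Stein's Method*, Berlin: Springer.

Cheng, M.-Y. and Peng, L. (2002), "Regression Modeling for Nonparametric Estimation of Distribution and Quantile Functions," *Statistica Sinica*, 12, 1043–1060.

Cheng, M.-Y. and Sun, S. (2006), "Bandwidth Selection for Kernel Quantile Estimation," *Journal of the Chinese Statistical Association*, 44, 271–295.

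Donoho, D.L. and Liu, R.C. (1991), "Geometrizing Rates of Convergence, III," *The Annals of Statistics*, 19, 668–701.

Falk, M. (1984), "Relative Deficiency of Kernel Type Estimators of Quantiles," *The Annals of Statistics*, 12, 261–268.

Fisher, R.A. (1934), "Two New Properties of Mathematical Likelihood," *Proceedings of the Royal Society of London, Series A*, 144, 285–307.

Gill, R.D. and Levit, B.Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Golubev, G.K. and Levit, B.Y. (1996), "On the Second Order Minimax Estimation of Distribution Functions," *Mathematical Methods of Statistics*, 5, 1–31.

Harrell, F.E. and Davis, C.E. (1982), "A New Distribution-Free Quantile Estimator," *Biometrika*, 69, 635–640.

Knight, K. and Bassett, G.W., "Second Order Improvements of Sample Quantiles Using Subsamples," unpublished manuscript.

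Laha, N., Miao, Z. and Wellner, J.A. (2021), "Bi-$s^*$-Concave Distributions," *Journal of Statistical Planning and Inference*, 215, 127–157.

Parzen, E. (1979), "Nonparametric Statistical Data Modeling," *Journal of the American Statistical Association*, 74, 105–131.

Pitman, E.J.G. (1939), "The Estimation of the Location and Scale Parameters of a Continuous Population of Any Given Form," *Biometrika*, 30, 391–421.

Reiss, R.-D. (1980), "Estimation of Quantiles in Certain Nonparametric Models," *The Annals of Statistics*, 8, 87–105.

Sheather, S.J. and Marron, J.S. (1990), "Kernel Quantile Estimators," *Journal of the American Statistical Association*, 85, 410–416.

Sion, M. (1958), "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Stein, C.M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Sugiura, N. and Naing, M.T. (1989), "Improved Estimators for the Location of Double Exponential Distribution," *Communications in Statistics, Theory and Methods*, 18, 541–554.

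Xiang, X. (1995), "A Berry–Esseen Theorem for the Kernel Quantile Estimator with Application to Studying the Deficiency of Quantile Estimators," *Annals of the Institute of Statistical Mathematics*, 47, 237–251.
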